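\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lpl}{\lessapprox}
\newcommand{\tO}{\widetilde{O}}

\title{Diffusion Models Trained by SGD:\\ Minimax Rates and the Onset of Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the generative model obtained by training a wide deep ReLU network with plain stochastic gradient descent on the denoising score matching loss. The data are $n$ points from a density on $\R^d$ with exponential tails whose logarithm has $\beta\le (d+3)/2$ derivatives. We prove that after training time $\tau$ the squared total variation error is at most $\tau^{-2\beta/(d+3)}+\tau^{d/(d+3)}/n$, up to logarithmic factors. Early stopping therefore attains the minimax rate $n^{-\beta/(2\beta+d)}$ in polynomial time, with no optimization oracle, no explicit regularization and no minimum noise level. We also prove that, with a small positive minimum noise level, the same algorithm ends up copying its training set. The transition from generalization to memorization occurs at $\tau=n^{1+3/d}$, up to logarithmic factors.
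\end{abstract}

\section{Introduction}

A diffusion model is built by running stochastic gradient descent (SGD) on the denoising score matching loss of a neural network~\citep{vincent,song}. \citet{zhu} asked how many samples this procedure needs when the network is a standard deep ReLU network, and identified non-convex training as the obstacle. Their bounds on the score error replace the output of SGD by an exact minimizer of the empirical loss. So do the minimax rates for neural diffusion models that begin with~\citet{oko}. This replacement changes the problem. For a large network the exact minimizer reproduces the training set, so any generalization must come from the training algorithm.

\textbf{Contributions:} \ We analyze the algorithm itself. One fully connected network serves all noise levels. It starts from Gaussian weights, all of its layers are trained, and the last iterate is used. The dimension and the depth are fixed, and the width is polynomial in $n$. Logarithmic factors are omitted in the following summary.

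\begin{enumerate}
\item We bound the error along the whole training path (Theorem~\ref{thm:main}). Training time $\tau$ plays the role of a bandwidth $h=\tau^{-1/(d+3)}$, and the squared total variation error of the generated distribution is at most $h^{2\beta}+1/(nh^d)$.
\item We deduce that SGD with early stopping is minimax optimal (Corollary~\ref{cor:minimax}). For $\beta\ge2$ the stopping time can be chosen by the held-out loss. For a Lipschitz score, the setting of~\citet{zhu}, the trained network also estimates the score of the data at the optimal rate $n^{-2/(d+4)}$. To our knowledge, these are the first minimax optimal guarantees for a diffusion model trained by SGD.
\item We locate the onset of memorization (Theorem~\ref{thm:mem} and Corollary~\ref{cor:threshold}). When the smallest noise level is slightly below the spacing of the data, a single run generalizes until time $n^{1+3/d}$ and produces near-copies of the training points after that time.
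\end{enumerate}

\textbf{High-level motivation and background:} \ Denoising score matching is a least squares problem, so one might hope to apply the theory of early stopping for regression~\citep{yao,raskutti}. Three features prevent this. First, each data point is reused with fresh noise at every visit, so the regression examples are strongly dependent. Second, the variance of the label diverges as the noise level goes to zero. Third, the network has $d+1$ inputs, while the optimal rate is that of a $d$-dimensional problem. Counting the functions that the network can fit by time $\tau$ would charge for this extra dimension.

Our proof treats the two sides of the noise level $h$ differently. Above $h$ the network is allowed to overfit completely, because the score of the noised training set is close to the true score there. Below $h$ the gradient contributed by one training point has norm only $h^{3/2}$, because the denoising label has mean zero and the tangent features of a ReLU network are $\frac12$-H\"older. The two costs are $1/(nh^d)$ and $\tau h^3/n$. They balance at $\tau=h^{-(d+3)}$, which is also the time that the network needs to resolve the true score at scale $h$.

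\textbf{Notations:} \ We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian density on $\R^d$. Constants $c,C>0$ depend only on the dimension $d$, the depth $L$ and the parameters $\beta,\Lambda$ of Assumption~\ref{as:data}, and $n$ exceeds a constant of this kind. We write $a\lesssim b$ for $a\le Cb$, and $a\lpl b$ for $a\le C(\log n)^Cb$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. Throughout, $R=(\log n)^2$.

\section{Preliminaries}

\subsection{Score-based generative modeling}

\paragraph{Forward process:} Let $x_1,\dots,x_n$ be independent draws from a density $p$ on $\R^d$. We use the Ornstein--Uhlenbeck process $\mathrm dX_t=-\frac12X_t\,\mathrm dt+\mathrm dw_t$ on $[t_0,T]$, where $T=2\log n$ and $t_0\in[0,1]$. The value $t_0=0$ is allowed. Noise levels are indexed by $u=\sqrt t\in U:=[\sqrt{t_0},\sqrt T]$, so that
\[
X_{u^2}\overset{d}{=}\alpha X_0+\sigma\xi,\qquad \alpha=\alpha(u)=e^{-u^2/2},\quad \sigma=\sigma(u)=(1-e^{-u^2})^{1/2},\quad \xi\sim\mathcal N(0,I_d).
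\]
Let $p_t$ be the density of $X_t$ when $X_0\sim p$, and let $p^n_t$ be its density when $X_0$ is uniform on the training set. The true and the empirical score are
\[
s(x,u)=\nabla\log p_{u^2}(x),\qquad s^n(x,u)=\nabla\log p^n_{u^2}(x).
\]
Let $\nu$ be the measure $p_{u^2}(x)\,\mathrm dx\,2u\,\mathrm du$ on $\R^d\times U$, and define $\nu_n$ in the same way from $p^n$. Then $\|f-s\|_\nu^2=\int_{t_0}^T\E|f-s|^2(X_t,\sqrt t)\,\mathrm dt$ is the usual integrated score error.

\paragraph{Reverse process:} For a Lipschitz function $f:\R^{d+1}\to\R^d$, the generated distribution $q_f$ is the law of $Y_{T-t_0}$, where
\begin{equation}\label{eq:reverse}
\mathrm dY_r=\big(\tfrac12Y_r+f(Y_r,\sqrt{T-r})\big)\mathrm dr+\mathrm dB_r,\qquad Y_0\sim\mathcal N(0,I_d).
\end{equation}

\subsection{Score matching}

The denoising loss of a point $x$ is $\frac12\int_{t_0}^T\E|f+\xi/\sigma|^2\,\mathrm dt$, with $f$ evaluated at $(\alpha x+\sigma\xi,u)$. The uniform weight in $t$ is the one in~\citet{zhu}, and it is the likelihood weighting of~\citet{songml}. We drop the term that does not depend on $f$ and set
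\begin{equation}\label{eq:loss}
\ell(f;x)=\int_U2u\;\E\Big[\tfrac12|f(\alpha x+\sigma\xi,u)|^2+\big\langle f(\alpha x+\sigma\xi,u),\xi/\sigma\big\rangle\Big]\mathrm du,\qquad J_n(f)=\frac1n\sum_{i=1}^n\ell(f;x_i).
\end{equation}
Since $1\le u/\sigma\le\sqrt{1+u^2}$, this is finite even when $t_0=0$.

\subsection{Neural network and training}

For an input $y=(x,u)$ put $z=(y,1)\in\R^{d+2}$. The network of depth $L\ge2$ and width $m$ is
\[
s_W(y)=W_L\,\phi(W_{L-1}\cdots\phi(W_1z)\cdots),\qquad \phi(a)=\max(a,0),
\]
with $W_1\in\R^{m\times(d+2)}$, $W_L\in\R^{d\times m}$ and all other matrices in $\R^{m\times m}$. Gradients are computed by backpropagation with $\phi'(0)=1$.

\paragraph{Initialization:} All weights are independent. They are $\mathcal N(0,2/m)$ in the layers $l<L$ and $\mathcal N(0,m^{-1/2})$ in the last layer. This differs from the network of~\citet{zhu} in two ways. The input has a constant coordinate, and the last layer starts smaller, so that the initial function is close to zero.

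\begin{algorithm}[H]
\caption{Denoising score matching by SGD}\label{alg:sgd}
\begin{algorithmic}
\STATE \textbf{Input:} training data $x_1,\dots,x_n$, step size $\eta$, number of steps $K$.
\STATE \textbf{Initialize:} $W^0$ as above.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$, $u$ uniformly from $U$, and $\xi\sim\mathcal N(0,I_d)$.
\STATE $W^{k+1}\leftarrow W^k-\frac{\eta}{\sqrt m}\,\nabla_W\Big[|U|\,u\,\big|s_W(\alpha x_i+\sigma\xi,u)+\xi/\sigma\big|^2\Big]_{W=W^k}$
\ENDFOR
\STATE \textbf{Output:} $\hat s_\tau=s_{W^K}$ and $\hat q_\tau=q_{\hat s_\tau}$, where $\tau=\eta K$ is the \emph{training time}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results for generalization}

We state the assumptions in Section~\ref{sec:as}, the error bound along the training path in Section~\ref{sec:curve}, and the minimax rates in Section~\ref{sec:rates}. The proofs are in Appendices~\ref{app:main} and~\ref{app:cor}.

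\subsection{Assumptions}\label{sec:as}

\begin{assumption}[Smooth log-density]\label{as:data}
There are an integer $1\le\beta\le(d+3)/2$ and a constant $\Lambda\ge1$ such that $p(x)\le\Lambda e^{-|x|/\Lambda}$, and such that $\log p$ and its weak derivatives of order at most $\beta$ are bounded in absolute value by $\Lambda(1+|x|)^\Lambda$.
\end{assumption}

{\bf Remark:} The density need not be log-concave or bounded away from zero. Every sub-Gaussian density with a Lipschitz score satisfies the assumption with $\beta=2$, in every dimension. It also covers non-linear additive Gaussian noise causal models with smooth bounded mechanisms, whose scores are usually not Lipschitz. See Appendix~\ref{app:as}.

\begin{assumption}[Step size and width]\label{as:train}
The number $1/\eta$ is an integer, $\eta\le n^{-20}$, $m\ge\eta^{-100}$, and $1\le\tau\le n^5$.
\end{assumption}

{\bf Remark:} The width and the number of steps can be polynomial in $n$, with exponents that do not depend on $d$ or $L$. We have not optimized these exponents. This is the over-parameterized regime of~\citet{allenzhu}, which is also used in Theorem~2 of~\citet{zhu}.

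\subsection{Error bound along the training path}\label{sec:curve}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:train} hold. Let $t_0\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta-1/n$ over the data, the initialization and the draws in Algorithm~\ref{alg:sgd},
\[
\TV(p_{t_0},\hat q_\tau)^2\ \lpl\ \frac1\delta\Big(\tau^{-\frac{2\beta}{d+3}}+\frac{\tau^{\frac d{d+3}}}n\Big).
\]
If $\tau\le n$, the integrated score error $\|\hat s_\tau-s\|_\nu^2$ obeys the same bound on the same event.
\end{theorem}

{\bf Remark:}

{\bf 1):} The bound contains no optimization error, no covering number and no dependence on the width. It is a statement about the network that SGD returns.

{\bf 2):} The bound is uniform in $t_0$. At $t_0=0$ the target is $p$ itself and the empirical loss $J_n$ is unbounded below. The training time is then the only regularizer.

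{\bf 3):} The same bound holds if~\eqref{eq:reverse} is solved by the Euler--Maruyama scheme with step at most $1/m$ (see the end of Appendix~\ref{app:lazy}). So sampling also takes polynomial time.

{\bf Proof sketch:} There are four steps. First, SGD stays close to gradient descent on $J_n$ in the Hilbert space of the tangent kernel. Second, the true score is rough only near $u=0$, where the loss gives it little weight. It therefore has an approximation with squared error $h^{2\beta}$ and squared Hilbert norm $h^{2\beta-d-3}$. Third, we split the sampling noise in the gradient at $u=h$, as described in the introduction. This bounds the error under the empirical measure $\nu_n$. Fourth, we pass from $\nu_n$ to $\nu$. For $\tau>n$ we do this only for diffusion paths that start in a well-sampled cell. A stopping time shows that the remaining paths cost no more than their probability.

\subsection{Minimax rates}\label{sec:rates}

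\begin{corollary}\label{cor:minimax}
Suppose that Assumptions~\ref{as:data} and~\ref{as:train} hold, and let $t_0=0$. Each of the following holds with probability at least $0.99$.
\begin{enumerate}
\item If $\tau$ is within a factor $2$ of $n^{(d+3)/(2\beta+d)}$, then $\TV(p,\hat q_\tau)\lpl n^{-\beta/(2\beta+d)}$.
\item Let $\beta\ge2$. Among the powers of two $\tau\in[1,n]$, let $\hat\tau$ minimize the average of $\ell(\hat s_\tau;\cdot)$ over $n$ held-out points. Then $\TV(p,\hat q_{\hat\tau})\lpl n^{-\beta/(2\beta+d)}$.
\item Let $\beta=2$, let $\tau$ be as in part 1, and put $h=n^{-1/(d+4)}$. Then $\bar s(x)=\mathbf 1\{|x|\le R\}\,h^{-1}\int_h^{2h}\hat s_\tau(x,u)\,\mathrm du$ satisfies $\E_{x\sim p}|\bar s(x)-\nabla\log p(x)|^2\lpl n^{-2/(d+4)}$.
\end{enumerate}
\end{corollary}

{\bf Remark:}

{\bf 1):} Parts 1 and 2 are optimal among all estimators, up to logarithmic factors. For large $\Lambda$ the class contains the densities $\gamma(x)+ch^\beta\sum_j\pm\psi((x-a_j)/h)$, where $\psi$ is a smooth bump of mean zero and the $a_j$ form an $h$-grid of the unit cube. This family gives the classical lower bound $n^{-\beta/(2\beta+d)}$ \citep[Chapter~2]{tsybakov}. The rule in part 2 does not use $\beta$ or $\Lambda$.

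{\bf 2):} Part 3 concerns the loss in Theorem~1 of~\citet{zhu}. It matches the lower bound $n^{-2/(d+4)}$ that~\citet{wibisono} proved for sub-Gaussian densities with a Lipschitz score.

\section{Theoretical results for memorization}

Theorem~\ref{thm:main} becomes vacuous at $\tau=n^{1+3/d}$. We now show that the algorithm can indeed stop generalizing at that time. The proofs are in Appendix~\ref{app:mem}.

\begin{theorem}\label{thm:mem}
Suppose that Assumption~\ref{as:train} holds. Let $t_0\in(0,1]$, and let $x_1,\dots,x_n$ be any points of norm at most $R$. With probability at least $1-1/n$ over the initialization and the draws in Algorithm~\ref{alg:sgd},
\[
\TV(p^n_{t_0},\hat q_\tau)^2\ \lpl\ \frac{n}{\tau\,t_0^{3/2}}+\frac1n .
\]
\end{theorem}

Neighboring training points are typically at distance of order $n^{-1/d}$. Let $\mathcal M_n$ be the set of points within distance $n^{-1/d}(\log n)^{-1/2}$ of the training set. We regard a generated point in $\mathcal M_n$ as a copy. A fresh draw from $p$ lies in $\mathcal M_n$ with probability tending to zero.

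\begin{corollary}\label{cor:threshold}
Suppose that Assumptions~\ref{as:data} and~\ref{as:train} hold, and let $t_0=n^{-2/d}(\log n)^{-2}$. There is a constant $C$ such that the following limits hold in probability as $n\to\infty$.
\begin{enumerate}
\item If $(\log n)^C\le\tau\le n^{1+3/d}(\log n)^{-C}$, then $\TV(p,\hat q_\tau)\to0$ and $\hat q_\tau(\mathcal M_n)\to0$.
\item If $\tau\ge n^{1+3/d}(\log n)^{C}$, then $\TV(p,\hat q_\tau)\to1$ and $\hat q_\tau(\mathcal M_n)\to1$.
\end{enumerate}
\end{corollary}

{\bf Remark:}

{\bf 1):} For $\beta=2$ we have $\TV(p,p_{t_0})\lesssim t_0$, which is below the minimax rate. So one run of SGD starts to generalize after polylogarithmic time, is minimax optimal at time $n^{(d+3)/(d+4)}$, and memorizes after time $n^{(d+3)/d}$.

{\bf 2):} \citet{bonnaire} and~\citet{favero} observed that the memorization time grows about linearly in $n$. Our results agree with this. The exponent $1+3/d$ tends to one as $d$ grows, and at a fixed $t_0$ the time in Theorem~\ref{thm:mem} is linear in $n$.

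\section{Related Work}

\paragraph{Score matching:} The method is due to~\citet{hyvarinen}, and its denoising form to~\citet{vincent}. Sample complexity bounds for empirical risk minimization over networks were given by~\citet{chenlow}, \citet{zhu} and~\citet{gupta}. Minimax rates are known for empirical risk minimizers over networks of constrained size~\citep{oko} and for estimators built from kernel smoothing~\citep{wibisono,zhangkde,dou,wucai}. Some of these cover low-dimensional data or all orders of smoothness, which we do not. None of them analyzes gradient training.

\paragraph{Training dynamics of diffusion models:} The closest work is that of~\citet{han}. They couple gradient descent for a two-layer ReLU score network with kernel regression and use early stopping, for bounded data and a positive minimum noise level. We follow them in passing to the tangent kernel. \citet{li} bound the error of early-stopped gradient flow in a random feature model, and~\citet{wang} prove convergence of the training loss for deep ReLU networks. To our knowledge these analyses do not give the minimax rate. Gradient methods for Gaussian mixture parameterizations are studied by~\citet{shah} and~\citet{tyurin}, and~\citet{gatmiry} list the training of neural score networks as an open direction. The picture of a generalization window followed by memorization is due to~\citet{bonnaire} and~\citet{favero}, who support it with experiments and with tractable models.

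\paragraph{Over-parameterized networks:} The reduction in Appendix~\ref{app:lazy} uses known ideas from~\citet{jacot}, \citet{allenzhu}, \citet{arora} and~\citet{chizat}. We prove the version that we need. The relation between ReLU kernels and Sobolev spaces is known~\citep{bietti}, as is the use of the Radon transform to represent functions by neurons~\citep{ongie}. The new steps are the approximation of the score in space and noise level at the right cost, the split of the sampling noise, the comparison of norms beyond $\tau=n$, and the matching memorization bound.

\section{Conclusion and Limitations}

A wide deep ReLU network trained by SGD on the denoising loss is a minimax optimal generative model if it is stopped at the right time. The analysis that proves this also identifies the time $n^{1+3/d}$ at which the network starts to copy its data.

The main limitation is that the network operates in the kernel regime, with a very large polynomial width and a very small step size. We do not capture feature learning. The dimension is fixed, and the powers of $\log n$ depend on it. The smoothness is an integer no larger than $(d+3)/2$. The exponents of $\tau$ are proved for our parameterization, in which the network outputs the score and receives $\sqrt t$. We prove memorization only for $t_0>0$. Finally, our results estimate the score of a causal model, but we do not study the recovery of its graph.

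\appendix
\section*{Appendix introduction}
\begin{itemize}
\item Appendix~\ref{app:lemmas} collects three general lemmas.
\item Appendix~\ref{app:lazy} reduces SGD on the network to gradient descent in a Hilbert space.
\item Appendix~\ref{app:approx} approximates the true score in that space.
\item Appendices~\ref{app:main}, \ref{app:cor} and~\ref{app:mem} prove the theorems and the corollaries.
\item Appendix~\ref{app:as} verifies the examples given after Assumption~\ref{as:data}.
\end{itemize}

\section{Relevant Lemmas}\label{app:lemmas}

The first lemma is the Girsanov argument of~\citet{songml} and~\citet{chensampling}, with a stopping time. For a forward path $(X_t)$ started from $p$, put
\[
\En(f)=\int_{t_0}^T|f-s|^2(X_t,\sqrt t)\,\mathrm dt,\qquad e(f)=\E\min\{\En(f),1\}.
\]

\begin{lemma}\label{lem:girsanov}
Under Assumption~\ref{as:data}, $\TV(p_{t_0},q_f)^2\lesssim e(f)+1/n$ for every Lipschitz $f$. If $t_0>0$ and $\max_i|x_i|\le R$, then $\TV(p^n_{t_0},q_f)^2\lesssim\|f-s^n\|_{\nu_n}^2+1/n$.
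\end{lemma}

\begin{proof}
The reversed path $Y_r=X_{T-r}$ solves the equation in~\eqref{eq:reverse} with $s$ in place of $f$ and $Y_0\sim p_T$~\citep{haussmann}. Let $\zeta$ be the first time at which $\int_0^r|f-s|^2$ reaches $1$, or the final time if this never happens. Tilt the law of $Y$ by $\exp(\int_0^\zeta\langle f-s,\mathrm dB\rangle-\frac12\int_0^\zeta|f-s|^2)$. Novikov's condition holds. By Girsanov's theorem and uniqueness for Lipschitz drifts, the tilted law agrees up to time $\zeta$ with that of~\eqref{eq:reverse} started from $p_T$.

The KL divergence from the original law to the tilted law is $e(f)/2$. By Pinsker's inequality the two stopped paths are within $\sqrt{e(f)}/2$ in total variation. The original path is stopped early with probability at most $e(f)$. So the full paths are within $\sqrt{e(f)}/2+e(f)$. Finally, $\TV(p_T,\gamma)\lesssim e^{-T/2}(1+\E|X_0|)\lpl1/n$ by convexity. The same proof applies when $X_0$ is uniform on the training set.
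\end{proof}

\begin{lemma}\label{lem:gd}
Let $J$ be a convex function on a Hilbert space whose gradient is $1/\eta$-Lipschitz. Let $f_0=0$, $f_{k+1}=f_k-\eta\nabla J(f_k)$ and $\tau=\eta K$. Then for every $g$,
\[
J(f_K)-J(g)+\frac{\|f_K-g\|^2}{2\tau}\le\frac{\|g\|^2}{2\tau}.
\]
\end{lemma}

\begin{proof}
We have $J(f_{k+1})\le J(f_k)-\frac\eta2\|\nabla J(f_k)\|^2$. With convexity this gives $2\eta(J(f_{k+1})-J(g))\le\|f_k-g\|^2-\|f_{k+1}-g\|^2$. Sum over $k$ and use that $J(f_k)$ is non-increasing.
\end{proof}

\begin{lemma}\label{lem:operator}
Let $A_1,\dots,A_n$ be i.i.d.\ positive semidefinite operators on a separable Hilbert space, with $\tr A_i\le\kappa$. With probability at least $1-n^{-2}$,
\[
\E A_1\preceq\frac2n\sum_iA_i+\frac{C\kappa\log n}n\,I.
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality with intrinsic dimension (\citealp[Theorem~7.7.1]{tropp}; \citealp{minsker}). It states that if $Z_i$ are independent, centered and self-adjoint with $\|Z_i\|\le b$, and $V=\sum_i\E Z_i^2$ has $\|V\|\le v$, then
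\[
\Prob\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge a\Big)\le C\Big(1+\frac{\tr V}v\Big)\exp\Big(-\frac{ca^2}{v+ba}\Big).
\]
Put $A=\E A_1$, $\lambda=C'\kappa\log n/n$ and $Z_i=(A+\lambda)^{-1/2}(A-A_i)(A+\lambda)^{-1/2}$. We may take $b=\kappa/\lambda$. Then $\E Z_i^2\preceq bA(A+\lambda)^{-1}$, so we may take $v=nb$, and $\tr V/v\le b\le n$. For $a=n/2$ and large $C'$ the probability is at most $n^{-2}$. Outside this event, $A-\frac1n\sum_iA_i\preceq\frac12(A+\lambda)$.
\end{proof}

\section{From the network to its tangent kernel}\label{app:lazy}

\subsection{The kernel}

Let $\kappa_0(\rho)=1-\arccos(\rho)/\pi$ and $\kappa_1(\rho)=\rho\kappa_0(\rho)+\sqrt{1-\rho^2}/\pi$. For standard Gaussians $a,a'$ with correlation $\rho$ we have $2\Prob(a>0,a'>0)=\kappa_0(\rho)$ and $2\E\phi(a)\phi(a')=\kappa_1(\rho)$~\citep{cho}. Both functions have power series with non-negative coefficients, and $\kappa_1'=\kappa_0$. For inputs $y,y'$ put $\rho_0=\langle z,z'\rangle/(|z||z'|)$, $\rho_l=\kappa_1(\rho_{l-1})$, and
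\[
\Theta(y,y')=\frac{|z||z'|}2\sum_{l=1}^{L-1}\rho_{l-1}\prod_{j=l}^{L-1}\kappa_0(\rho_{j-1}).
\]
Each summand is a positive semidefinite kernel, by the Schur product theorem. Let $\Hs$ be the space of functions $\R^{d+1}\to\R^d$ whose coordinates lie in the reproducing kernel Hilbert space of $\Theta$.

\begin{lemma}\label{lem:kernel}
(a) Every $f\in\Hs$ satisfies
\[
|f(y)|\lesssim|z|\,\|f\|_\Hs,\qquad |f(y)-f(y')|\lesssim(|z|+|z'|)\,|y-y'|^{1/2}\,\|f\|_\Hs .
\]
(b) Let $G:\R^{d+1}\to\R^d$ be smooth and supported in the ball of radius $3R$. Some $g\in\Hs$ agrees with $G$ on that ball and satisfies $\|g\|_\Hs^2\lpl\int|\omega|^{d+2}|\widehat G(\omega)|^2\,\mathrm d\omega$.
\end{lemma}

\begin{proof}
(a) We have $\Theta(y,y)=\frac{L-1}2|z|^2$. The angle $\theta$ between $z$ and $z'$ is at most $|y-y'|$, since the segment between them lies outside the open unit ball. As $\kappa_1(\rho)\ge\rho$, every $\rho_l$ is at least $\cos\theta$. So $\Theta(y,y')\ge\frac{L-1}2|z||z'|(1-C\theta)$, and
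\begin{equation}\label{eq:holder}
\Theta(y,y)+\Theta(y',y')-2\Theta(y,y')\lesssim(|z|+|z'|)^2|y-y'|.
\end{equation}
Both claims follow from the reproducing property.

(b) The kernels $\langle z,z'\rangle-1$ and $\kappa_0(\rho_j)-\frac12$ are positive semidefinite. Applying this to the summand $l=1$ shows that $\Theta-2^{1-L}\kappa_0(\rho_0)$ is positive semidefinite. Hence, for $w\sim\mathcal N(0,I_{d+2})$, the function $y\mapsto\E[a(w)\mathbf 1\{\langle w,z\rangle>0\}]$ lies in $\Hs$ and has squared norm $\lesssim\E|a(w)|^2$. The indicator equals $\mathbf 1\{\langle v,y\rangle>r\}$, where $v$ is uniform on the sphere $S^d$ and $r$ is independent of $v$ with density $c(1+r^2)^{-(d+2)/2}$.

Fourier inversion in polar coordinates gives
\[
G(y)=c\int_{S^d}F_v(\langle v,y\rangle)\,\mathrm dv,\qquad F_v(r)=\int_\R\widehat G(\lambda v)|\lambda|^de^{i\lambda r}\,\mathrm d\lambda .
\]
The functions $F_v$ are real. By Plancherel's theorem, $I:=\iint|F_v'(r)|^2\,\mathrm dr\,\mathrm dv=C\int|\omega|^{d+2}|\widehat G|^2$. On the ball of radius $3R$,
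\[
G(y)=G_0+c\int_{S^d}\int_{-3R}^{3R}F_v'(r)\,\mathbf 1\{\langle v,y\rangle>r\}\,\mathrm dr\,\mathrm dv
\]
for a constant vector $G_0$. Since $G$ vanishes on the boundary of the ball, $|G_0|^2\lesssim RI$. For $|r|\le3R$ let $a$ be $cF_v'(r)$ divided by the density of $(v,r)$. For $r<-3R$, where the indicator equals one on the ball, let $a=G_0/\Prob(r<-3R)$. Let $a=0$ otherwise. This represents $G$ on the ball, and $\E|a|^2\lesssim R^CI$.
\end{proof}

\subsection{Wide networks}

Write $\nabla s_W(y)$ for the Jacobian in the weights, as computed by backpropagation.

\begin{lemma}\label{lem:wide}
Fix $y,y'$. With probability $1-O(m^{-A})$ for every $A$, uniformly in $y,y'$, we have $|s_{W^0}(y)|\le m^{-1/25}|z|$ and
\[
\big\|m^{-1/2}\,\nabla s_W(y)\nabla s_{W'}(y')^\top-\Theta(y,y')I_d\big\|\le m^{-1/25}|z||z'|
\]
for all $W,W'$ within Frobenius distance $m^{-1/8}$ of $W^0$.
\end{lemma}

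\begin{proof}
By homogeneity in $z$ we may take $|z|=|z'|=1$. In this proof $\tO$ hides powers of $\log m$, all estimates hold with the stated probability, and primes refer to the second input. We first work at $W^0$. The standard bound for Gaussian matrices gives
\begin{equation}\label{eq:spectral}
\|W_l\|\le C\quad(l<L),\qquad\|W_L\|\le Cm^{1/4}.
\end{equation}

\emph{Forward pass.} Let $o_0=z$ and $o_l=\phi(W_lo_{l-1})=D_lW_lo_{l-1}$, where $D_l$ is the diagonal matrix of gates. Given the earlier layers, the $m$ coordinate pairs of $(W_lo_{l-1},W_lo'_{l-1})$ are i.i.d.\ Gaussian. Apply Bernstein's inequality layer by layer. Since $\kappa_1$ is Lipschitz and $\kappa_0$ is $\frac12$-H\"older,
\[
|o_l|^2=1+\tO(m^{-1/2}),\quad\langle o_l,o_l'\rangle=\rho_l+\tO(m^{-1/2}),\quad\tfrac2m\tr(D_lD_l')=\kappa_0(\rho_{l-1})+\tO(m^{-1/4}).
\]
Also, with $\epsilon=m^{-1/12}$, at most $C\epsilon m$ coordinates of $W_lo_{l-1}$ have absolute value at most $\epsilon/\sqrt m$. The output $W_Lo_{L-1}$ is $\tO(m^{-1/4})$.

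\emph{Backward pass.} Fix output coordinates $j$ for $y$ and $j'$ for $y'$. Let $a_{L-1}$ be $m^{-1/4}$ times row $j$ of $W_L$, so that its entries are $\mathcal N(0,1/m)$. Put $b_l=D_la_l$ and $a_{l-1}=W_l^\top b_l$. For $l<L$, the gradient in $W_l$ of coordinate $j$ of $m^{-1/4}s_W(y)$ is $b_lo_{l-1}^\top$. The gradient in $W_L$ has norm $O(m^{-1/4})$. At the top layer,
\[
\|a_{L-1}\|_\infty=\tO(m^{-1/2}),\qquad\langle b_{L-1},b_{L-1}'\rangle=\mathbf 1\{j=j'\}\tfrac1m\tr(D_{L-1}D_{L-1}')+\tO(m^{-1/2}).
\]
For $2\le l\le L-1$, let $\Pi$ be the projection onto the span of $o_{l-1}$ and $o'_{l-1}$. Let $\overline W$ be an independent copy of $W_l$, and set $\widetilde W=W_l(I-\Pi)+\overline W\Pi$. The vectors $b_l,b_l'$ depend on $W_l$ only through $W_l\Pi$. So $\widetilde W$ has the law of $W_l$ and is independent of $(b_l,b_l',D_{l-1},D_{l-1}')$. We have $a_{l-1}-\widetilde W^\top b_l=\Pi(W_l-\overline W)^\top b_l$. For $v$ in an orthonormal basis of the range of $\Pi$,
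\[
\langle b_l,(W_l-\overline W)v\rangle=\big\langle a_{L-1},\,D_{L-1}W_{L-1}\cdots D_l(W_l-\overline W)v\big\rangle=\tO(m^{-1/2}),
\]
because the second vector has bounded norm and is independent of $a_{L-1}$. Thus $|a_{l-1}-\widetilde W^\top b_l|=\tO(m^{-1/2})$, and likewise for the second input. Concentration in $\widetilde W$ now gives
\[
\|a_{l-1}\|_\infty=\tO(m^{-1/2}),\qquad\langle b_{l-1},b_{l-1}'\rangle=\tfrac2m\tr(D_{l-1}D_{l-1}')\langle b_l,b_l'\rangle+\tO(m^{-1/2}).
\]
Therefore $\sum_{l<L}\langle o_{l-1},o_{l-1}'\rangle\langle b_l,b_l'\rangle=\mathbf 1\{j=j'\}\Theta(y,y')+\tO(m^{-1/4})$.

\emph{Perturbation.} Move the weights by at most $m^{-1/8}$. By~\eqref{eq:spectral}, every $W_lo_{l-1}$ and $o_l$ with $l<L$ moves by $O(m^{-1/8})$ in norm. A gate can change only if its pre-activation was at most $\epsilon/\sqrt m$ in absolute value, or moved by at least that amount. So at most $Cm(\epsilon+m^{-1/4}\epsilon^{-2})=O(m^{11/12})$ gates change in each layer. The part of the initial $a_l$ on these gates has norm $\tO(m^{-1/24})$. By downward induction every $b_l$ moves by $\tO(m^{-1/24})$, and so does $m^{-1/4}\nabla s_W(y)$.
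\end{proof}

\subsection{SGD follows gradient descent in $\Hs$}

Let $f_0=0$ and $f_{k+1}=f_k-\eta\nabla J_n(f_k)$, where the gradient is taken in $\Hs$. If $\max_i|x_i|\le R$, the Hessian of $J_n$ has norm $\lpl1$ by Lemma~\ref{lem:kernel}(a). So Lemma~\ref{lem:gd} applies to $f_K$.

\begin{proposition}\label{prop:lazy}
Suppose that Assumption~\ref{as:train} holds. Fix data with $\max_i|x_i|\le R$, and fix a measure $\mu$ on $\R^{d+1}$ with $\int|z|^4\,\mathrm d\mu\lpl1$. Then $\|\hat s_\tau-f_K\|_\mu^2\le1/n$ with probability at least $1-2n^{-2}$.
\end{proposition}

\begin{proof}
Let $y_k,u_k,\sigma_k,\xi_k$ be the quantities drawn at step $k$. Put
\[
A_kf=2|U|u_k\,\Theta(\cdot,y_k)f(y_k),\qquad c_k=2|U|(u_k/\sigma_k)\,\Theta(\cdot,y_k)\xi_k .
\]
Their means $\bar A,\bar c$ satisfy $\nabla J_n(f)=\bar Af+\bar c$, and their norms have second moments $\lpl1$. Define $F_0=0$ and $F_{k+1}=F_k-\eta(A_kF_k+c_k)$.

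\emph{First step: $F_K$ is close to $f_K$.} Since $\|I-\eta\bar A\|\le1$, we have $\|f_k\|_\Hs\lpl\tau$. The difference $E_k=F_k-f_k$ satisfies
\[
E_{k+1}=(I-\eta\bar A)E_k-\eta\big[(A_k-\bar A)(f_k+E_k)+c_k-\bar c\big],
\]
and the bracket has conditional mean zero. So $\E\|E_{k+1}\|_\Hs^2\le(1+b\eta^2)\E\|E_k\|_\Hs^2+b\eta^2\tau^2$ for some $b\lpl1$. Hence $\E\|E_K\|_\Hs^2\lpl\eta\tau^3\le n^{-5}$. By Markov's inequality, $\|F_K-f_K\|_\mu^2\lpl n^{-3}$ with probability at least $1-n^{-2}$.

\emph{Second step: the network is close to $F_K$.} Put $M=1/\eta$. Then $\tau\le M^{1/4}$, $K\le M^2$ and $m\ge M^{100}$. Except with probability $O(1/M)$, all $|\xi_k|$ are at most $\log M$. On this event $|z_k|$, $\|A_k\|$ and $\|c_k\|_\Hs$ are bounded by a power of $\log M$. So $\|I-\eta A_k\|\le1$ and $\|F_k\|_\Hs\le M^{1/2}$.

Call $y$ \emph{good} if the conclusion of Lemma~\ref{lem:wide} holds for all pairs $(y,y_j)$ with $j<K$. The $y_j$ are independent of $W^0$. By a union bound, Fubini's theorem and Markov's inequality, the following hold except with probability $1/m$: every $y_k$ is good, the points that are not good have $\mu$-measure at most $m^{-4}$, and $W^0$ satisfies~\eqref{eq:spectral}.

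The SGD step is $-\eta m^{-1/2}\nabla s_{W^k}(y_k)^\top r_k$, where $r_k=2|U|u_k(s_{W^k}(y_k)+\xi_k/\sigma_k)$. We show by induction that $|r_k|\le M$. Suppose that this holds for all $j<k$. Lemma~\ref{lem:wide} gives $\|\nabla s_W(y_j)\|\lesssim m^{1/4}|z_j|$ while $W$ is within $m^{-1/8}$ of $W^0$. So $W^0,\dots,W^k$ stay within $M^2m^{-1/4}\le m^{-1/8}$ of $W^0$.

Along the segment from $W^j$ to $W^{j+1}$, the output $s_W(y)$ is continuous and piecewise polynomial, with constant gates on each piece. Its derivative is therefore given by backpropagation at all but finitely many points. Integrating and using Lemma~\ref{lem:wide}, we get for every good $y$
\[
s_{W^k}(y)=\widetilde F_k(y)+\varepsilon_k(y),\qquad\widetilde F_k=-\eta\sum_{j<k}\Theta(\cdot,y_j)r_j,\qquad|\varepsilon_k(y)|\le M^2m^{-1/25}|z|\le M^{-2}|z|.
\]
The same holds at the earlier steps. Substituting it into $r_j$ gives
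\[
\widetilde F_{j+1}-F_{j+1}=(I-\eta A_j)(\widetilde F_j-F_j)-2\eta|U|u_j\,\Theta(\cdot,y_j)\,\varepsilon_j(y_j).
\]
The errors therefore add, and $\|\widetilde F_k-F_k\|_\Hs\le1/M$. It follows that $|r_k|\le M$, which completes the induction.

On good points $|\hat s_\tau-F_K|\lesssim|z|/M$. On the other points $|\hat s_\tau|+|F_K|\lesssim m^{1/4}|z|$ by~\eqref{eq:spectral}. By the Cauchy--Schwarz inequality, $\|\hat s_\tau-F_K\|_\mu^2\lpl M^{-2}+m^{-3/2}$.
\end{proof}

On the event of the proposition, $\hat s_\tau$ is $O(m^{1/4})$-Lipschitz. Along the forward process, $\E|X_t-X_{t'}|^2+|\sqrt t-\sqrt{t'}|^2\lpl|t-t'|$. So freezing the drift on intervals of length $1/m$ changes it by a term of expected energy $\lpl m^{-1/2}$. The proof of Lemma~\ref{lem:girsanov} then applies to the Euler--Maruyama scheme as well.

\section{Approximation of the true score}\label{app:approx}

Extend $\sigma$ to a smooth odd function on $\R$, and put $P(x,u)=p_{u^2}(x)$ for all $u\in\R$. Multi-indices $\mathbf j$ refer to the $d+1$ variables $(x,u)$.

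\begin{lemma}\label{lem:deriv}
Under Assumption~\ref{as:data}, $P\lesssim1$, and $P(x,u)\lesssim e^{-|x|/\Lambda}$ for $|u|\le1$. For every $|\mathbf j|\ge1$ and $u\ne0$,
\[
\frac{|\partial^{\mathbf j}P|}P+|\partial^{\mathbf j}\log P|\le C_{\mathbf j}(1+|x|+|u|)^{C_{\mathbf j}}\min(1,|u|)^{-(|\mathbf j|-\beta)_+}.
\]
For $|\mathbf j|\le\beta$ these are weak derivatives on all of $\R^{d+1}$. Moreover $\TV(p,p_t)\lesssim t^{\min(\beta,2)/2}$ for $t\le1$.
\end{lemma}

\begin{proof}
The derivative $\partial^{\mathbf j}\log P$ is a linear combination of products of ratios $\partial^{\mathbf j'}P/P$ whose orders sum to $|\mathbf j|$. The function $k\mapsto(k-\beta)_+$ is superadditive. So it is enough to bound the ratios.

For $|u|\le1$ we use
\[
P(x,u)=\alpha^{-d}\int p\Big(\frac{x-\sigma\xi}\alpha\Big)\gamma(\xi)\,\mathrm d\xi .
\]
This gives the upper bound on $P$. Restricting to $|\xi|\le1$ gives $P\ge\exp(-C(1+|x|)^C)$. The derivatives of $p$ of order at most $\beta$ are bounded by $p$ times a polynomial. So we may take up to $\beta$ derivatives under the integral, across $u=0$ as well. The result is a finite sum of terms
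\[
a(x,u)\int(\partial^{\mathbf i}p)\Big(\frac{x-\sigma\xi}\alpha\Big)\,\xi^{\mathbf k}\gamma(\xi)\,\mathrm d\xi,\qquad|\mathbf i|\le\beta,
\]
where $a$ is smooth in $u$ and polynomial in $x$. To take more derivatives, substitute $x_0=(x-\sigma\xi)/\alpha$. Each further derivative then falls on the coefficient or on the Gaussian factor. It costs at most $1/|\sigma|$ times a polynomial in $x,x_0,\xi$. Hence
\[
|\partial^{\mathbf j}P|\le C|u|^{-(|\mathbf j|-\beta)_+}\int(1+|x|+|\xi|)^C\,p\Big(\frac{x-\sigma\xi}\alpha\Big)\gamma(\xi)\,\mathrm d\xi .
\]
Split this integral at $|\xi|=C'(1+|x|)^{C'}$. The inner part is at most $P$ times a polynomial in $|x|$. For large $C'$ the outer part is at most $P$, because $p$ is bounded and $P$ has the lower bound above.

For $|u|\ge1$ we use $P=|\sigma|^{-d}\int p(x_0)\gamma((x-\alpha x_0)/\sigma)\,\mathrm dx_0$, where now $|\sigma|\ge1/2$. This gives $e^{-C(1+|x|^2)}\le P\le C$. Each derivative falls on the Gaussian factor and costs a polynomial in $x,x_0,u$. We split at $|x_0|=C'(1+|x|^2)$ and use the exponential tail of $p$ in the same way.

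Finally, $\int|\partial_u^jP|\,\mathrm dx\lesssim1$ for $j\le\beta$ and $|u|\le1$, and $P$ is even in $u$. Taylor's formula gives the bound on $\TV(p,p_t)$.
\end{proof}

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{as:data}, for every $h\in[n^{-2},1]$ there is a deterministic $g\in\Hs$ with
\[
\|g-s\|_\nu^2\lpl h^{2\beta},\qquad\|g\|_\Hs^2\lpl h^{2\beta-d-3}.
\]
\end{lemma}

\begin{proof}
Let $S=\chi(\cdot/R)\,s$, where $\chi$ is a smooth function on $\R^{d+1}$ that equals one on the unit ball and vanishes outside the ball of radius two. Since $s=\nabla_x\log P$, Lemma~\ref{lem:deriv} shows that the derivatives of $S$ of order at most $\beta-1$ are $\lpl1$, and that those of order $\beta+1$ are $\lpl u^{-2}$.

Fix a smooth $\psi$ supported in the unit ball of $\R^{d+1}$, with integral one and with vanishing moments of orders $1,\dots,\beta$. For $r\le1$ let $S_r=S*r^{-d-1}\psi(\cdot/r)$. Apply Taylor's formula with remainder of order $\beta-1$ where $|u|\le2r$, and with remainder of order $\beta+1$ elsewhere. This gives
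\[
|S_r-S|(x,u)\lpl r^{\beta-1}(1+|u|/r)^{-2}.
\]
Both functions are supported in the ball of radius $3R$. Therefore
\begin{equation}\label{eq:two}
\iint|S_r-S|^2\,\mathrm dx\,\mathrm du\lpl r^{2\beta-1},\qquad\iint|u|\,|S_r-S|^2\,\mathrm dx\,\mathrm du\lpl r^{2\beta}.
\end{equation}
We have $|1-\widehat\psi(r\omega)|\ge\frac12$ for $|\omega|\ge C/r$, and $\|S\|_{L^2}\lpl1$. So the first bound in~\eqref{eq:two} gives $\int_{|\omega|\ge\lambda}|\widehat S|^2\lpl\lambda^{1-2\beta}$ for all $\lambda\ge1$. Since $\widehat\psi$ decays rapidly and $2\beta\le d+3$,
\[
\int|\omega|^{d+2}|\widehat{S_h}|^2\lpl1+\sum_{j\ge0}2^{j(d+3-2\beta)}(1+2^jh)^{-d-3}\lpl h^{2\beta-d-3}.
\]
Let $g$ be the function that Lemma~\ref{lem:kernel}(b) gives for $G=S_h$. It has the stated norm. On the ball of radius $R$ we have $g-s=S_h-S$, and the density of $\nu$ is $2uP\lesssim u$. So this ball contributes $\lpl h^{2\beta}$ to $\|g-s\|_\nu^2$, by~\eqref{eq:two}. Outside the ball, $|g|+|s|\le n^C(1+|x|)^C$ for $u\in U$. The exponential tails make that contribution negligible.
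\end{proof}

\section{Proof of the error bound along the training path (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
Put $h=\tau^{-1/(d+3)}\le1$ and $\varepsilon^2=h^{2\beta}+1/(nh^d)$. We may assume $nh^d\ge1$, since otherwise $\tau>n$ and the bound is trivial. The event $\max_i|x_i|\le R$ fails with negligible probability, and we work on it. Let $g$ be given by Lemma~\ref{lem:approx}, and put $\Delta=f_K-g$. Expanding the quadratic function $J_n$ gives
\[
J_n(f_K)-J_n(g)=\tfrac12\|\Delta\|_{\nu_n}^2+\langle g-s,\Delta\rangle_{\nu_n}+N_{\mathrm{lo}}(\Delta)+N_{\mathrm{hi}}(\Delta).
\]
Here $N_{\mathrm{lo}}(f)$ and $N_{\mathrm{hi}}(f)$ are the contributions of $u<h$ and of $u\ge h$ to
\[
\frac1n\sum_{i=1}^n\int_U2u\;\E\big\langle s(\alpha x_i+\sigma\xi,u)+\xi/\sigma,\ f(\alpha x_i+\sigma\xi,u)\big\rangle\,\mathrm du .
\]

\paragraph{Low noise levels.} Write $N_{\mathrm{lo}}(f)=\frac1n\sum_i\langle\zeta(x_i),f\rangle_\Hs$. Tweedie's formula $\E[\xi/\sigma\mid\alpha X_0+\sigma\xi]=-s$ shows that $\E\zeta(x_1)=0$. By Lemmas~\ref{lem:kernel}(a) and~\ref{lem:deriv}, the term with $s$ contributes at most $C(1+|x|)^Ch^2$ to $\|\zeta(x)\|_\Hs$. In the other term we use $\E\xi=0$ and the H\"older bound of Lemma~\ref{lem:kernel}(a):
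\[
\big|\E\langle\xi,f(\alpha x+\sigma\xi,u)\rangle\big|=\big|\E\langle\xi,f(\alpha x+\sigma\xi,u)-f(\alpha x,u)\rangle\big|\lesssim(1+|x|)\sqrt\sigma\,\|f\|_\Hs .
\]
Multiply by $2u/\sigma\lesssim1$ and integrate over $u<h$. This gives $\|\zeta(x)\|_\Hs\lesssim(1+|x|)^Ch^{3/2}$. By independence, the norm $a$ of the functional $N_{\mathrm{lo}}$ on $\Hs$ satisfies
\begin{equation}\label{eq:lo}
\E a^2\lesssim h^3/n .
\end{equation}

\paragraph{High noise levels.} Tweedie's formula for the empirical measure gives $N_{\mathrm{hi}}(f)=\int_{u\ge h}\langle s-s^n,f\rangle\,\mathrm d\nu_n$. So $|N_{\mathrm{hi}}(f)|\le b\|f\|_{\nu_n}$, where
\[
b^2=\int_{h^2}^T\!\int\Big|\nabla\log\frac{p^n_t}{p_t}\Big|^2p^n_t\,\mathrm dx\,\mathrm dt\le2\,\KL(p^n_{h^2}\|p_{h^2}).
\]
The inequality follows from de Bruijn's identity $\frac{\mathrm d}{\mathrm dt}\KL(p_t^n\|p_t)=-\frac12\int|\nabla\log(p^n_t/p_t)|^2p^n_t$. Its integration by parts is valid because $p^n_t$ is a finite Gaussian mixture and the derivatives of $\log p_t$ grow polynomially.

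Fix $t=h^2$ and put $v=(2\pi\sigma(h)^2)^{-d/2}/n\lesssim1/(nh^d)$. At each point, $p^n_t$ is a sum of $n$ i.i.d.\ terms in $[0,v]$. So $\E p^n_t=p_t$ and $\E(p^n_t)^2\le p_t^2+vp_t$. Jensen's inequality under the law weighted by $p^n_t/p_t$ gives
\[
\E\big[p^n_t\log(p^n_t/p_t)\big]\le p_t\log(1+v/p_t)\le\min\{v,\sqrt{vp_t}\}.
\]
Use the first bound for $|x|\le R$ and the second elsewhere. Since $p_t\lesssim e^{-|x|/\Lambda}$, we get
\begin{equation}\label{eq:hi}
\E b^2\lpl1/(nh^d).
\end{equation}

\paragraph{Error under the empirical measure.} Lemma~\ref{lem:gd} now yields
\[
\tfrac12\|\Delta\|_{\nu_n}^2+\frac{\|\Delta\|_\Hs^2}{2\tau}\le\frac{\|g\|_\Hs^2}{2\tau}+\big(\|g-s\|_{\nu_n}+b\big)\|\Delta\|_{\nu_n}+a\|\Delta\|_\Hs .
\]
By Young's inequality, the left side is $\lesssim\|g\|_\Hs^2/\tau+\|g-s\|_{\nu_n}^2+b^2+\tau a^2$. We have $\E\|g-s\|_{\nu_n}^2=\|g-s\|_\nu^2$ and $\tau h^3=h^{-d}$. So this bound has expectation $\lpl\varepsilon^2$, by Lemma~\ref{lem:approx}, \eqref{eq:lo} and~\eqref{eq:hi}. By Markov's inequality, outside an event of probability $\delta$,
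\begin{equation}\label{eq:emp}
\|\Delta\|_{\nu_n}^2+\|\Delta\|_\Hs^2/\tau\lpl\varepsilon^2/\delta .
\end{equation}

\paragraph{Score error for $\tau\le n$.} Define the quadratic form
\[
Q_x(f)=\int_U2u\;\E|f(\alpha x+\sigma\xi,u)|^2\,\mathrm du
\]
on $\Hs$. Then $\|f\|_\nu^2=\E Q_{x_1}(f)$ and $\|f\|_{\nu_n}^2=\frac1n\sum_iQ_{x_i}(f)$. The trace of $Q_x$ is $\lpl1+|x|^2$. Apply Lemma~\ref{lem:operator} to $Q_x\mathbf 1\{|x|\le R\}$, and note that the rest has negligible expected trace. With probability at least $1-n^{-2}$ we get
\[
\|f\|_\nu^2\lpl\|f\|_{\nu_n}^2+\|f\|_\Hs^2/n\qquad\text{for all }f\in\Hs.
\]
If $\tau\le n$, then~\eqref{eq:emp} gives $\|\Delta\|_\nu^2\lpl\varepsilon^2/\delta$. With Lemma~\ref{lem:approx} and Proposition~\ref{prop:lazy}, this proves $\|\hat s_\tau-s\|_\nu^2\lpl\varepsilon^2/\delta$.

\paragraph{Comparison of norms for all $\tau$.} Tile $\R^d$ by cubes of side $h/\log n$. Call a cube $D$ \emph{heavy} if it meets the ball of radius $R$ and $p(D)\ge(\log n)^2/n$. Let $\mathcal B$ be the union of the heavy cubes. This set is deterministic, and $p(\mathcal B^c)\lpl1/(nh^d)$. By the Chernoff bound, every heavy cube contains at least $np(D)/2$ training points, except with negligible probability. We claim that, outside a further event of probability $n^{-2}$,
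\begin{equation}\label{eq:compare}
\int_{\mathcal B}Q_x(f)\,p(x)\,\mathrm dx\lpl\|f\|_{\nu_n}^2+\frac{h^3}n\|f\|_\Hs^2\qquad\text{for all }f\in\Hs.
\end{equation}

Split $Q_x=Q_x^{\mathrm{lo}}+Q_x^{\mathrm{hi}}$ at $u=h$, and let $x,x'$ lie in the same heavy cube $D$. For $u\ge h$ we have $\alpha|x-x'|/\sigma\lesssim1/\log n$. So at the points $\alpha x+\sigma\xi$ with $|\xi|\le\log n$, the densities of $\mathcal N(\alpha x,\sigma^2I)$ and $\mathcal N(\alpha x',\sigma^2I)$ differ by a bounded factor. The other values of $\xi$ have negligible probability. Thus
\begin{equation}\label{eq:qhi}
Q_x^{\mathrm{hi}}(f)\lesssim Q_{x'}(f)+n^{-5}\|f\|_\Hs^2 .
\end{equation}

The form $Q^{\mathrm{lo}}_x$ vanishes unless $\sqrt{t_0}<h$, and in that case $[h,2h]\subset U$. Let $x_D$ be the center of $D$. Let $m_D(f)$ be the average of $f(\alpha(u)x_D+hw,u)$ over $u\in[h,2h]$ and $|w|\le1$. At these points the density of $\mathcal N(\alpha x',\sigma^2I)$ is at least $ch^{-d}$. By Jensen's inequality,
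\begin{equation}\label{eq:mean}
h^2|m_D(f)|^2\lesssim Q_{x'}(f)\qquad\text{for every }x'\in D.
\end{equation}
For $x\in D$ define the oscillation
\[
O_x(f)=\int_{\sqrt{t_0}}^h2u\;\E\big|f(\alpha x+\sigma\xi,u)-m_D(f)\big|^2\,\mathrm du .
\]
Put $O_x=0$ if $x\notin\mathcal B$ or $\sqrt{t_0}\ge h$. By~\eqref{eq:mean},
\begin{equation}\label{eq:qlo}
O_x\lesssim Q_x,\qquad Q_x^{\mathrm{lo}}\lesssim O_x+Q_{x'} .
\end{equation}
The points compared in $O_x$ are at distance $\lpl h(1+|\xi|)$ from each other. So~\eqref{eq:holder} gives $\tr O_x\lpl h^2\cdot h$. By Lemma~\ref{lem:operator} and the first bound in~\eqref{eq:qlo},
\[
\int O_x(f)\,p(x)\,\mathrm dx\lpl\|f\|_{\nu_n}^2+\frac{h^3}n\|f\|_\Hs^2\qquad\text{for all }f\in\Hs.
\]
Now add~\eqref{eq:qhi} and the second bound in~\eqref{eq:qlo}. Integrate $x$ over $D$ against $p$, average $x'$ over the training points in $D$, and sum over the heavy cubes. Each training point receives weight at most $2/n$. Since $n^{-5}\le h^3/n$, this proves~\eqref{eq:compare}.

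\paragraph{Putting things together.} Since $nh^d\ge1$, we have $h^3/n\le1/\tau$. So~\eqref{eq:emp} and~\eqref{eq:compare} give $\int_{\mathcal B}Q_x(\Delta)p(x)\,\mathrm dx\lpl\varepsilon^2/\delta$. We also have $\E[\En(f)\mid X_0=x]=Q_x(f-s)$. Therefore, by Lemma~\ref{lem:approx} and Proposition~\ref{prop:lazy},
\[
e(\hat s_\tau)\le p(\mathcal B^c)+3\|\hat s_\tau-f_K\|_\nu^2+3\int_{\mathcal B}Q_x(\Delta)\,p(x)\,\mathrm dx+3\|g-s\|_\nu^2\lpl\frac{\varepsilon^2}\delta .
\]
Lemma~\ref{lem:girsanov} gives the bound in total variation. The excluded events have total probability at most $\delta+1/n$.
\end{proof}

\section{Proof of the minimax rates (Corollary~\ref{cor:minimax})}\label{app:cor}

\begin{proof}
Part 1 is Theorem~\ref{thm:main} with $\delta$ a small constant.

\paragraph{Part 2.} We adapt the exponential moment argument for likelihood selection~\citep{tongzhang}. Condition on the training run, and let $f$ be one of the at most $1+\log_2n$ candidates. Put $D(x)=\ell(f;x)-\ell(s;x)$, so that $\E_{x\sim p}D(x)=\frac12\|f-s\|_\nu^2$.

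Along the reversed path in the proof of Lemma~\ref{lem:girsanov}, let $I=\int\langle f-s,\mathrm dB\rangle$. Given $X_0=x$, that path solves the same equation with $s$ replaced by the conditional score $-\xi/\sigma$, where $\xi=(X_t-\alpha x)/\sigma$. So, given $X_0=x$, the process $B$ is a Brownian motion plus the drift $-(s+\xi/\sigma)$. Comparing with~\eqref{eq:loss} gives
\[
\E\big[I-\tfrac12\En(f)\mid X_0=x\big]=-D(x).
\]
Apply Jensen's inequality, the Cauchy--Schwarz inequality, and the supermartingale bound $\E e^{I/2-\En(f)/8}\le1$:
\[
\E e^{-D/4}\le\E e^{I/4-\En(f)/8}\le\big(\E e^{-\En(f)/8}\big)^{1/2}\le\exp(-c\,e(f)).
\]
Hence the held-out average $\bar D$ satisfies
\begin{equation}\label{eq:chernoff}
\Prob\big(\bar D/4\le c\,e(f)-a/n\big)\le e^{-a}\qquad\text{for all }a>0 .
\end{equation}
By a union bound, with probability $0.999$ every candidate has $c\,e(f)\le\bar D/4+(\log n)/n$.

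Since $\beta\ge2$, the time $n^{(d+3)/(2\beta+d)}$ is at most $n$, and some candidate $f^*$ has a training time within a factor $2$ of it. By Theorem~\ref{thm:main}, $\|f^*-s\|_\nu^2\lpl n^{-2\beta/(2\beta+d)}$ with probability $0.999$. By~\eqref{eq:chernoff}, the negative part of its average $\bar D^*$ has mean at most $4/n$. So the positive part has mean at most $\frac12\|f^*-s\|_\nu^2+4/n$. Markov's inequality gives $\bar D^*\lpl n^{-2\beta/(2\beta+d)}$ with conditional probability $0.999$. The selected candidate has $\bar D\le\bar D^*$, and Lemma~\ref{lem:girsanov} completes the proof.

\paragraph{Part 3.} Let $|x|\le R$ and $0\le u\le2h$. By Lemma~\ref{lem:deriv}, $|\partial_u\log P|+|\partial_us|\lpl1$. So $p(x)\le2P(x,u)$ and $|s(x,u)-\nabla\log p(x)|\lpl h$. The region $|x|>R$ contributes a negligible amount. By Jensen's inequality and Theorem~\ref{thm:main},
\[
\E_{x\sim p}|\bar s-\nabla\log p|^2\lpl h^2+\frac1h\int_h^{2h}\!\!\int|\hat s_\tau-s|^2P\,\mathrm dx\,\mathrm du\le h^2+\frac{\|\hat s_\tau-s\|_\nu^2}{2h^2}\lpl h^2 .\qedhere
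\]
\end{proof}

\section{Proof of the memorization bounds (Theorem~\ref{thm:mem} and Corollary~\ref{cor:threshold})}\label{app:mem}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
We may assume $t_0\ge n^{-3}$, since otherwise the bound is trivial. We construct an approximation of $s^n$ in $\Hs$. For $u>0$ put
\[
v_i=\frac{x-\alpha x_i}\sigma,\qquad Z(x,u)=\sum_{i=1}^ne^{-|v_i|^2/2},
\]
so that $s^n=\nabla_x\log Z$. Fix a smooth $\vartheta:\R\to[0,1]$ that vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. Let $G=\vartheta(R^{-1}\log Z)\,s^n$.

Let $0<u\le4\sqrt T$ and $|\mathbf j|\le d+3$. Then
\[
|\partial^{\mathbf j}e^{-|v_i|^2/2}|\lpl u^{-|\mathbf j|}(1+|v_i|)^Ce^{-|v_i|^2/2}.
\]
Suppose that $Z\ge e^{-2R}$, and sum over $i$. The terms with $|v_i|^2\le16R$ contribute $\lpl u^{-|\mathbf j|}Z$. The other terms contribute $\lpl u^{-|\mathbf j|}ne^{-4R}\le u^{-|\mathbf j|}Z$. Hence $|\partial^{\mathbf j}\log Z|\lpl u^{-|\mathbf j|}$ on the support of $G$, and
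\[
|\partial^{\mathbf j}G|\lpl u^{-1-|\mathbf j|}\qquad\text{for }|\mathbf j|\le d+2 .
\]
Moreover, $Z\ge e^{-2R}$ forces $|v_i|\lesssim\sqrt R$ for some $i$. So the support of $G(\cdot,u)$ has volume $\lpl nu^d$.

Take a smooth dyadic partition of unity in $u$, and keep the $O(\log n)$ pieces whose supports meet $U$. Let $G_j$ be the piece of $G$ supported where $u\in[2^{j-1},2^{j+1}]$. For $k=0$ and $k=d+2$, the bounds above give
\[
\int|\omega|^{2k}|\widehat{G_j}|^2\lpl n\,2^{j(d+1)}\,2^{-j(2+2k)} .
\]
By the Cauchy--Schwarz inequality, $\int|\omega|^{d+2}|\widehat{G_j}|^2\lpl n2^{-3j}\lesssim nt_0^{-3/2}$. The sum of the pieces is supported in the ball of radius $3R$, and it equals $G$ for $u\in U$. Lemma~\ref{lem:kernel}(b) turns it into a function $g\in\Hs$ with $\|g\|_\Hs^2\lpl nt_0^{-3/2}$.

For $u\in U$ and $|\xi|^2\le2R$, we have $Z\ge e^{-R}$ at the point $(\alpha x_i+\sigma\xi,u)$, so $g=s^n$ there. The remaining points have negligible $\nu_n$-measure. The fourth moments of $g$ and $s^n$ under $\nu_n$ are polynomial in $n$, by Lemma~\ref{lem:kernel}(a) and Tweedie's formula. So $\|g-s^n\|_{\nu_n}$ is negligible.

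Tweedie's formula also gives $J_n(f)=\frac12\|f-s^n\|_{\nu_n}^2-\frac12\|s^n\|_{\nu_n}^2$. By Lemma~\ref{lem:gd},
\[
\|f_K-s^n\|_{\nu_n}^2\le\|g-s^n\|_{\nu_n}^2+\frac{\|g\|_\Hs^2}\tau\lpl\frac n{\tau\,t_0^{3/2}}+\frac1n .
\]
Proposition~\ref{prop:lazy} with $\mu=\nu_n$ and Lemma~\ref{lem:girsanov} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Since $p\le\Lambda$, we have $p(\mathcal M_n)\lesssim(\log n)^{-d/2}$ for every training set. By Lemma~\ref{lem:deriv}, $\TV(p,p_{t_0})\to0$. So part 1 follows from Theorem~\ref{thm:main} with $\delta=1/\log n$.

For part 2, note that $\max_i|x_i|\le R$ with probability tending to one, and that $nt_0^{-3/2}=n^{1+3/d}(\log n)^3$. So Theorem~\ref{thm:mem} gives $\TV(p^n_{t_0},\hat q_\tau)\to0$. A draw from $p^n_{t_0}$ lies within $t_0R+\sqrt{t_0}\,|\xi|$ of a training point, and $\sqrt{t_0}=n^{-1/d}/\log n$. Hence $p^n_{t_0}(\mathcal M_n)\to1$. It follows that $\hat q_\tau(\mathcal M_n)\to1$ and $\TV(p,\hat q_\tau)\ge\hat q_\tau(\mathcal M_n)-p(\mathcal M_n)\to1$.
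\end{proof}

\section{Discussion of Assumption~\ref{as:data}}\label{app:as}

Let $p$ be sub-Gaussian, and let $\nabla\log p$ be $\Lambda_0$-Lipschitz. Then
\[
p(x+w)\ge p(x)\exp\big(\langle\nabla\log p(x),w\rangle-\Lambda_0|w|^2/2\big).
\]
Integrating over $|w|\le1$ gives $p(x)\lesssim\Prob(|X_0-x|\le1)$, which yields the tail condition. Integrating over all $w$ gives $p(x)\exp(|\nabla\log p(x)|^2/(2\Lambda_0))\lesssim1$. Some point in a bounded ball has $p\ge c$, so $\log p$ and $\nabla\log p$ are bounded at that point. The Lipschitz condition then gives Assumption~\ref{as:data} with $\beta=2$. Here $\Lambda$ depends only on $d$, $\Lambda_0$ and the sub-Gaussian norm.

In an additive Gaussian noise causal model with mechanisms $f_i$ and noise variances $\sigma_i^2$,
\[
\log p(x)=\mathrm{const}-\sum_{i=1}^d\frac{\big(x^{(i)}-f_i(\mathrm{PA}_i(x))\big)^2}{2\sigma_i^2},
\]
where $\mathrm{PA}_i(x)$ denotes the parents of coordinate $i$. Suppose that the $f_i$ and their derivatives up to order $\beta$ are bounded. Then $p$ has Gaussian tails, and the derivatives of $\log p$ up to order $\beta$ grow at most quadratically. So Assumption~\ref{as:data} holds.

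\end{document}
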